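# Local linear versus kernel regression for Gaussian and diffusion predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the leading term, in probability, of the error made at a new random curve by the functional kernel estimator and by the local linear estimator with $J$ basis functions. The predictor is either Gaussian, with eigenvalues asymptotic to a multiple of $j^{-a}$, or a diffusion with unit volatility and smooth bounded drift, in which case $a=2$. The regression functional has a bounded continuous Hessian and, if $a>2$, a sufficiently regular gradient. The basis is asymptotically aligned with the eigenbasis. The tuning is deterministic and lies in an explicit range where the variance is negligible.

For a compactly supported kernel and large $J$, local linear fitting multiplies the leading bias of the kernel estimator by $-(a+1)/(a-1)$. Suppose that the functional has a nonzero Lévy Laplacian. For $a=2$, the conditional mean squared error of the local linear estimator is then asymptotically nine times that of the kernel estimator. On the other hand, its leading term vanishes at an explicit intermediate cut-off. For smooth integral functionals of a diffusion, with the Brownian eigenbasis, this cut-off lowers the squared error from order $(\log n)^{-2}$ to $O_P((\log n)^{-3})$.

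**Keywords:** Functional data, local linear regression, kernel regression, exact bias, Lévy Laplacian, small ball probability.

**AMS Classification:** 62G08 (62R10, 60G15)

## 1 Introduction

Curves have become a routine kind of explanatory variable. Most methods for handling them are adapted from finite-dimensional statistics, and the reasons for preferring one method to another are usually carried over as well. This work examines one such preference, that for local linear over local constant smoothing.

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $X_i$ are independent and identically distributed in $L^2[0,1]$. The errors are independent of each other and of the curves, with mean zero and variance $\sigma^2<\infty$. The goal is to predict $m(X)$ at a new independent curve $X$ with the same law.

The simplest nonparametric predictor is a kernel average of the responses. In finite dimension it has largely given way to the local linear estimator, whose leading bias does not involve the design density (Fan 1992, Ruppert and Wand 1994). Ferraty and Vieu (2006, open question 5) asked for a functional counterpart. Baíllo and Grané (2007) provided one by expanding the local slope in $J$ basis functions, and it outperformed the kernel estimator in all their models. Their error bound asks for a large $J$, yet cross-validation chose values close to 3. This leaves two questions. Is the local linear estimator really the better one in infinite dimension? And how large should $J$ be?

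Later work has produced further estimators and bounds. Barrientos-Marin, Ferraty and Vieu (2010) fit a single slope, and Berlinet, Elamine and Mas (2011) regularize a local covariance operator. Ferraty and Nagy (2022) bound the bias at bandwidth $h$ by $O(h^2)$ plus a truncation term. Jirak, Kneip, Meister and Pahl (2025) obtain polynomial rates for supersmooth functionals with local polynomials, whereas finite smoothness allows only much slower rates (Mas 2012). Simulations continue to favour local linear fitting (Matsuoka and Torrent 2026). For the kernel estimator, the expansion of Ferraty, Mas and Vieu (2007) stops at order $h$. These results cannot rank two estimators whose errors are both of order $h^2$. We know of no earlier computation of that term for a truly infinite-dimensional design.

We compute it here. For Brownian curves and a compactly supported kernel, under the assumptions of Section 3, the estimator $\hat m_J$ with $J$ slopes satisfies
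$$\hat m_J(X)-m(X)=\tfrac12h^2\,\Psi(\kappa)\,\Delta_Lm(X)+o_P(h^2),\qquad \kappa=\lim \tfrac{4\pi}{3}Jh^2 ,$$
whenever the Lévy Laplacian $\Delta_Lm$ exists. The explicit function $\Psi$ increases from $\Psi(0)=-1/3$, which is the kernel estimator, to $\Psi(\infty)=1$. A fully resolved local linear fit therefore triples the bias and reverses its sign. A suitably truncated fit cancels it.

Some ingredients have antecedents. We use exponential tilting, as is usual for small balls with random centres (see Dereich 2003). The tendency of nearest neighbours to be unusually central is known as hubness (Radovanović, Nanopoulos and Ivanović 2010). The Laplacian goes back to Lévy (1951). Cancelling bias by combining local fits appears, in one dimension, in Choi and Hall (1998).

The estimators and their natural scales are described in Section 2. Section 3 states the general expansion and compares the two estimators. Section 4 treats Brownian and diffusion curves. All proofs are in the Appendix.

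## 2 Local smoothing for Gaussian curves

### 2.1 The estimators

Let $\{\phi_j\}$ be an orthonormal basis of $L^2[0,1]$, and let $\Pi_J$ be the projection onto the span of its first $J$ elements. The estimator $\hat m_J(x)$ of Baíllo and Grané is the intercept $p_0$ of the minimizer of
$$\sum_{i=1}^n\Big(Y_i-p_0-\sum_{j=1}^Jp_j\langle X_i-x,\phi_j\rangle\Big)^2K\big(\|X_i-x\|/h\big). \tag{2}$$
We set it to zero if the minimizer is not unique. The kernel estimator is $\hat m_0$.

We call $K$ *compact* if it is nonincreasing, vanishes on $(1,\infty)$ and satisfies $K(u)\asymp(1-u)^\iota$ on $[0,1)$ for some $\iota\ge0$. This covers the decreasing type I kernels in the theory of Baíllo and Grané, as well as the Epanechnikov kernel. We also treat the *Gaussian* kernel $K(u)=e^{-u^2/2}$ of their simulations.

### 2.2 The effective dimension

Suppose that
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad \lambda_j\sim\Lambda j^{-a},\quad a>1, \tag{3}$$
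where $\{e_j\}$ is an orthonormal basis and the $\xi_j$ are independent standard normal variables. For $t>0$ put
$$s_j=\frac{\lambda_j}{\lambda_j+t},\qquad r_j=1-s_j,\qquad d=(\Lambda/t)^{1/a}.$$
For the Gaussian kernel we take $t=h^2$. For a compact kernel and small $h$, we take $t$ to be the unique solution of
$$h^2=\sum_j\lambda_jr_j(1+r_j)=t\sum_js_j(1+r_j). \tag{4}$$
Roughly speaking, the kernel localizes the first $d$ scores, each to within a variance $t$.

The limiting profiles are $s(u)=1/(1+u^a)$ and $r=1-s$. Integration by parts gives
$$I:=\int_0^\infty s=\frac{\pi/a}{\sin(\pi/a)},\qquad \int_0^\infty sr=\frac Ia,\qquad \int_0^\infty\log\frac1r=aI. \tag{5}$$
In particular, $h^2\sim(1+1/a)I\,td$ for a compact kernel. We also put $\beta=(a-1/a)I/2$.

The functional $m(x)=\|x\|^2$ suggests what to expect. The neighbours of a typical curve are smoother than the curve itself, and their squared norms are smaller by about $t\sum s_j^2$. The kernel estimator is therefore biased downwards. A complete linear fit leaves only the term $\|X_i-x\|^2$. Almost all neighbours lie near the boundary of the ball, so this fit is biased upwards by $h^2$, which is larger.

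## 3 Asymptotic behaviour

We begin with the hypotheses on the design, the kernel and the basis.

**(A1)** The curves have the Gaussian law (3).

**(A2)** The kernel is compact or Gaussian.

**(A3)** $\sum_{k\le J}\|e_k-\Pi_Je_k\|^2=o(J)$ as $J\to\infty$.

Condition (A3) is trivial for $\phi_j=e_j$. It also holds for the trigonometric basis when $e_k(u)$ is $\sqrt2\sin((k-\frac12)\pi u)$ or $\sqrt2\sin(k\pi u)$, as for Brownian motion and the Brownian bridge. Indeed, the coefficients of $e_k$ at frequency $2\pi l>\pi k$ are $O(1/(2l-k))$, so each term with $k\le(1-\varepsilon)J$ is $O(1/(\varepsilon J))$.

**(A4)** The functional $m$ has a Lipschitz gradient on $L^2$. There is a separable Banach space $\mathbb B$, continuously embedded in $L^2$, that contains the $e_j$ and in which (3) converges almost surely. There is a norm-continuous map $H$ from $\mathbb B$ to the bounded symmetric operators on $L^2$ such that
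$$\nabla m(x+x')-\nabla m(x)=\int_0^1H(x+ux')x'\,du,\qquad x,x'\in\mathbb B.$$

It follows that $\|H\|$ is bounded. With $\mathbb B=L^2$, condition (A4) covers every $C^2$ functional with bounded Hessian. With $\mathbb B=C[0,1]$, it covers $\int_0^1F(x(u))\,du$ for bounded continuous $F''$. We write $H_{jj}=\langle He_j,e_j\rangle$.

**(A5)** If $J=0$, then $\sum_jj^{a-2}E\langle\nabla m(X),e_j\rangle^2<\infty$. If $J\ge1$, then $E\|\nabla m(X)-\Pi_J\nabla m(X)\|^2=o(d^{2-a})$.

This is automatic for $a<2$. For $a=2$ it is automatic when $J=0$ or $J\to\infty$. For the eigenbasis and $\liminf J/d>0$, the first condition implies the second. The functional $\|x\|^2$ satisfies the first condition for every $a$.

**(A6)** The sequences $h$ and $J$ are deterministic, and
$$h\to0,\qquad \limsup\frac{\beta d}{\log n}<1,\qquad \log(1+J)=o(d),\qquad \frac Jd\to\kappa\in[0,\infty].$$

The constant $\beta$ is sharp for compact kernels: if $\liminf\beta d/\log n>1$, the window around $X$ is empty with probability tending to one (Lemma 4). We do not treat the boundary case. For these kernels, any rule that makes the truncation error $E\|X-\Pi_JX\|^2$ negligible against $h^2$ forces $\kappa=\infty$, since that error is at least $\sum_{j>J}\lambda_j$.

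Let $\gamma=0$ for the Gaussian kernel. For a compact kernel let
$$\gamma=\gamma(\kappa)=\frac{\int_0^\kappa sr}{\int_\kappa^\infty s^2r+\frac12\int_0^\infty s^2}. \tag{6}$$
This increases from $\gamma(0)=0$ to $\gamma(\infty)=2/(a-1)$. Below, the bias, the variance and the mean squared error $\mathrm{MSE}_J$ of $\hat m_J(X)$ are conditional on $X,X_1,\dots,X_n$.

**Theorem 1.** *Under (A1)–(A6), the variance of $\hat m_J(X)$ is $O_P(e^{-cd})$ for some $c>0$. Both its bias and its error $\hat m_J(X)-m(X)$ equal*
$$\frac t2\Big\{(1+\gamma)\sum_{j\ge1}s_j^2H_{jj}(X)-2\sum_{j>J}(1+\gamma s_j)s_j^2H_{jj}(X)\Big\}+o_P(td). \tag{7}$$

The Lévy Laplacian of $m$ is $\Delta_Lm(x)=\lim_{k\to\infty}k^{-1}\sum_{j\le k}H_{jj}(x)$, when this limit exists. Define
$$\psi(\kappa)=(1+\gamma)\int_0^\infty s^2-2\int_\kappa^\infty(1+\gamma s)s^2,\qquad \Psi(\kappa)=\frac{\psi(\kappa)}{(1+1/a)I}.$$

**Corollary 1.** *Let (A1)–(A6) hold for the cut-offs $0$ and $J$, with a common bandwidth.*

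*(i) If the kernel is compact and $\kappa=\infty$, then*
$$\hat m_J(X)-m(X)=-\frac{a+1}{a-1}\big(\hat m_0(X)-m(X)\big)+o_P(td).$$
*For the Gaussian kernel the factor is $-1$.*

*(ii) If $\Delta_Lm(X)$ exists almost surely, then*
$$\hat m_J(X)-m(X)=\tfrac12td\,\psi(\kappa)\,\Delta_Lm(X)+o_P(td).$$
*For a compact kernel the leading term is $\frac12h^2\Psi(\kappa)\Delta_Lm(X)$. On the event $\Delta_Lm(X)\ne0$,*
$$\mathrm{MSE}_J/\mathrm{MSE}_0\to\psi(\kappa)^2/\psi(0)^2\quad\text{in probability.}$$

*(iii) The function $\psi$ is strictly increasing and has a unique zero $\kappa_*\in(0,\infty)$. For a compact kernel, $\Psi(0)=-(a-1)/(a+1)$ and $\Psi(\infty)=1$.*

Some condition like (A5) is needed when $a>2$. Take $m$ linear, with squared coefficients $j^{-1-\varepsilon}$ in the eigenbasis, where $0<\varepsilon<a-2$. The error of the kernel estimator is then of larger order than $td$, as shown after the proof of Theorem 1. The local linear estimator in the eigenbasis has error $o_P(td)$ if $J$ is a large power of $d$. So local linear fitting keeps an advantage for smooth curves and a much rougher gradient.

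If $m$ depends on finitely many scores, then $\Delta_Lm=0$ and the bias is of smaller order. With a compact kernel, a large cut-off is still harmful, and by the same factor.

**Theorem 2.** *Assume (A1), (A2), (A6) and $\phi_j=e_j$. Let $m$ be a $C^3$ function of the first $k_0$ scores, with bounded second and third derivatives, and let $J\ge k_0$. Then*
$$\hat m_J(X)-m(X)=\tfrac12(1+\gamma)\,t\operatorname{tr}H(X)+o_P(t).$$

Thus slopes fitted in irrelevant directions inflate the *bias*, by a factor of up to $(a+1)/(a-1)$.

The opposite signs in Corollary 1 can be exploited without knowing the eigenvalues. Let $\Xi_J$ be the value of $\hat m_J(X)$ computed from the artificial responses $\|X_i\|^2$, minus $\|X\|^2$. This quantity is observable. Put
$$\tilde m(X)=\frac{\Xi_J\,\hat m_0(X)-\Xi_0\,\hat m_J(X)}{\Xi_J-\Xi_0}, \tag{8}$$
with $\tilde m(X)=0$ if the denominator vanishes.

**Corollary 2.** *Let the assumptions of Corollary 1 hold for both $m$ and $\|\cdot\|^2$, with $\kappa>0$. If $\kappa=\infty$, or if $\Delta_Lm(X)$ exists almost surely, then $\tilde m(X)-m(X)=o_P(td)$.*

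## 4 Brownian and diffusion curves

### 4.1 The model

Let $B$ be a Brownian motion, and suppose now that the curves solve
$$dX(u)=\Theta'(X(u))\,du+dB(u),\qquad X(0)=0, \tag{9}$$
where the drift $\Theta'$ and its first three derivatives are bounded and continuous. In general these curves are not Gaussian. All the quantities and assumptions of Sections 2 and 3 now refer to Brownian motion, so that
$$a=2,\qquad \lambda_j=\big((j-\tfrac12)\pi\big)^{-2},\qquad e_j(u)=\sqrt2\sin\big((j-\tfrac12)\pi u\big).$$

**Theorem 3.** *Let the curves follow (9). Assume (A2)–(A4) and (A6), with $J=0$ or $J\to\infty$.*

*(i) Theorem 1 and Corollaries 1 and 2 remain valid.*

*(ii) Suppose further that the kernel is compact, that $\phi_j=e_j$, and that $J=0$ or $\kappa>0$. Let $m(x)=\int_0^1F(x(u))\,du$, where $F\in C^3$ has bounded second and third derivatives. Then $\Delta_Lm(x)=\int_0^1F''(x(u))\,du$ and*
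$$\hat m_J(X)-m(X)=\tfrac12h^2\,\Psi(J/d)\,\Delta_Lm(X)+O_P(h^3). \tag{10}$$
*The error is $O_P(h^3)$ for $\hat m_J$ with $J=\lfloor\kappa_*d\rfloor$, and for $\tilde m$ with any $\kappa>0$.*

### 4.2 Choice of the cut-off and the bandwidth

Table 1 evaluates the limit in Corollary 1. For a compact kernel, $\kappa_*\approx0.432$, and the ratio returns to one at $\kappa\approx1.088$.

Table 1: Limit of $\mathrm{MSE}_J/\mathrm{MSE}_0$ for $a=2$, where $\Delta_Lm(X)\neq0$.

| $\kappa$ | 0 | 0.2 | 0.5 | 1 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Compact kernel | 1 | 0.25 | 0.02 | 0.80 | 3.07 | 6.19 | 9 |
| Gaussian kernel | 1 | 0.25 | 0.01 | 0.41 | 0.84 | 0.99 | 1 |

For a compact kernel we have $h^2\sim3/(4\pi d)$ and $\beta=3\pi/8$. The bandwidths of smallest order allowed by (A6) are therefore $h^2\sim9c/(32\log n)$ with $c>1$. For these, in the setting of Corollary 1(ii),
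$$(\log n)^2\,\mathrm{MSE}_J\to\Big(\frac{9c}{64}\Psi(\kappa)\,\Delta_Lm(X)\Big)^2\quad\text{in probability.}$$
Where $\Delta_Lm(X)\ne0$, the best cut-off is $J\approx0.367\,c^{-1}\log n$. The local linear estimator loses to the kernel estimator beyond $J\approx0.923\,c^{-1}\log n$. Under the conditions of Theorem 3(ii), the cut-off $\lfloor\kappa_*d\rfloor$ gives a squared error $O_P((\log n)^{-3})$. When $\kappa=\infty$, the weights of $\hat m_0$ and $\hat m_J$ in (8) tend to $3/4$ and $1/4$.

Model 3 of Baíllo and Grané has $m(x)=\|x\|^2$, a Gaussian kernel and fifty eigenvalues $j^{-2}$. They observed a gain over the kernel estimator at a small, slowly growing cut-off. This agrees qualitatively with the second row of the table, although their samples are too small for a numerical comparison.

## Appendix

We recall two facts from Gaussian calculus, prove four lemmas, and then prove the results above. We identify $L^2$ with $\ell^2$ through $\{e_j\}$. For a function $f$ of a standard Gaussian sequence $Z$, write $\|f\|_{1,p}=\|f\|_p+\|\nabla f\|_p$.

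**Gaussian integration by parts** (Nualart 2006, Section 1.3). *Let $N$ be an $\ell^2$-valued Sobolev function of $Z$ with $E\|N\|^2+E\|DN\|_{HS}^2<\infty$. Then $\delta(N)=\sum_j(N_jZ_j-\partial_jN_j)$ converges in mean square, $E[f\delta(N)]=E\langle\nabla f,N\rangle$ whenever $\|f\|_{1,2}<\infty$, and*
$$E\,\delta(N)^2=E\|N\|^2+E\operatorname{tr}\big((DN)^2\big). \tag{11}$$

**Poincaré inequality** (Pisier 1986). *For $2\le p<\infty$, $\|f-Ef\|_p\le C_p\|\nabla f\|_p$.*

By dominated convergence, $d^{-1}\sum_{j\le J}s_j^kr_j^l\to\int_0^\kappa s^kr^l$ for $k\ge1$ and $l\ge0$. The analogous limits hold for sums over $j>J$ and for $\log(1/r_j)$.

**The local laws.** Assume (A1), and condition on $X=x$, with scores $\xi$. In Lemmas 1–3, the random constants in $O_P$ depend on $x$ and $n$ only. They are uniform over the vectors and functions to which the bounds are applied.

Let $\mu$ be the law of $X$. Let $\nu_0$ and $\nu_K$ be the laws of a curve $x+U$ whose $\mu$-densities are proportional to $e^{-\|U\|^2/2t}$ and $K(\|U\|/h)$. Their expectations are $E_0$ and $E_K$, and the norms $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$ refer to $\nu_0$. Put $S=\operatorname{diag}(s_j)$, $R=\operatorname{diag}(r_j)$ and $\|\alpha\|_S=\|S^{1/2}\alpha\|$. Completing the square shows that, under $\nu_0$,
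$$U=\sqrt t\,S^{1/2}(Z-\zeta),\qquad \zeta_j=\sqrt{r_j}\,\xi_j,$$
where $Z$ is standard Gaussian. Define
$$z=S^{1/2}\zeta,\qquad b=S\zeta,\qquad \bar W=\langle b,Z\rangle-\tfrac12\sum_js_j(Z_j^2-1),\qquad v=\|b\|^2+\tfrac12\operatorname{tr}S^2.$$
Thus $\bar W$ is $-\|U\|^2/2t$ minus its mean, and $v$ is its variance.

For the Gaussian kernel, $\nu_K=\nu_0$. For a compact kernel, (4) gives
$$W:=\frac{h^2-\|U\|^2}{2t}=W_0+\bar W,\qquad W_0=-\tfrac12\sum_js_jr_j(\xi_j^2-1)=O_P(\sqrt d).$$
Then $d\nu_K/d\nu_0=G(W)/E_0G(W)$, where $G$ is the probability density on $(0,\infty)$ proportional to $K\big((1-2tw/h^2)_+^{1/2}\big)e^{-w}$. The bounds on $K$ give $G(w)\le Cw^\iota e^{-w}$. Since $e^wG(w)$ is nondecreasing, $G$ has total variation at most 2 on $\mathbb R$.

Let $P$ be the orthogonal projection onto $S^{1/2}\operatorname{span}(\phi_1,\dots,\phi_J)$, and let $Q=\mathrm{Id}-P$. The functions fitted in (2) form the space
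$$\mathcal A=\{c+\langle\alpha,Z\rangle:\ c\in\mathbb R,\ P\alpha=\alpha\},$$
and the curve $x$ corresponds to $Z=\zeta$. Let $\mathcal Lf$ be the value at $x$ of the $L^2(\nu_K)$-projection of $f$ onto $\mathcal A$. Then
$$\mathcal Lf=E_Kf+\operatorname{Cov}_K(f,\langle\theta,Z\rangle),$$
where $\theta=P\theta$ solves
$$\operatorname{Cov}_K(\langle\alpha,Z\rangle,\langle\theta,Z\rangle)=\langle\alpha,\zeta\rangle-E_K\langle\alpha,Z\rangle\quad\text{whenever }P\alpha=\alpha. \tag{12}$$

The means and variances of Gaussian quadratic forms give $\|z\|^2+\|P\zeta\|_S^2=O_P(d)$. They also show that
$$\|b\|^2-\operatorname{tr}(S^2R),\quad \|Qb\|^2-\operatorname{tr}(QS^2R),\quad \langle b,P\zeta\rangle-\operatorname{tr}(PSR)\quad\text{are }O_P(\sqrt d). \tag{13}$$
In particular, $\|b\|^2\asymp v\asymp d$ with probability tending to one.

For a compact kernel, let $\chi(y)=E_0e^{iyW}$ and $\hat G(y)=\int G(w)e^{-iyw}dw$, and put
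$$[F]=\frac{\int F\hat G\chi\,dy}{\int\hat G\chi\,dy},\qquad \rho=\frac1v,\qquad \gamma_n=\frac{\operatorname{tr}(PSR)}{\operatorname{tr}(QS^2R)+\frac12\operatorname{tr}S^2}=O(1).$$
For the Gaussian kernel put $[F]=F(0)$ and $\rho=\gamma_n=0$. In both cases let $V=\mathrm{Id}+\gamma_nS$. We say that $F$ has *slope* $F_1$ and *size* $M$ if $|F_1|\le M$ and $|F(y)-F(0)-iyF_1|\le My^2$ for all real $y$.

**Lemma 1.** *If $F,\tilde F$ have slopes $F_1,\tilde F_1$ and sizes $M,\tilde M$, then*
$$[F]=F(0)+O_P\big(|F_1|d^{-1/2}+Md^{-1}\big),\qquad [F\tilde F]-[F][\tilde F]=-\rho F_1\tilde F_1+O_P\big(M\tilde Md^{-3/2}\big).$$
*For a compact kernel, $1/E_0G(W)=O_P(\sqrt d)$.*

**Proof.** Only the compact case needs proof. We have
$$\chi(y)=e^{iyW_0}\prod_j(1+iys_j)^{-1/2}\exp\Big\{\frac{iys_j}2-\frac{y^2b_j^2}{2(1+iys_j)}\Big\}.$$
For large $d$, at least $d/2$ of the $s_j$ exceed $1/2$, so $|\chi(y)|\le(1+y^2/4)^{-d/8}$. Hence $\int|y|^k|\chi|=O(d^{-(k+1)/2})$ for each $k$, and the range $|y|>v^{-1/3}$ contributes less than any negative power of $d$.

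On the remaining range, $\chi(y)=\exp\{iyW_0-vy^2/2+O(v|y|^3)\}$. Also $|\hat G|\le1$ and $\hat G(y)=1+O(|y|)$. With $p(w)=\sqrt{2\pi/v}\,e^{-w^2/2v}$, it follows that
$$\mathcal I_k:=\int(iy)^k\hat G\chi\,dy=p^{(k)}(W_0)+O_P(d^{-(k+2)/2}),\qquad k=0,1,2.$$
Since $W_0^2/v=O_P(1)$, we get $1/\mathcal I_0=O_P(\sqrt d)$. Fourier inversion gives $\mathcal I_0=2\pi E_0G(W)$. Moreover,
$$[(iy)^2]-[iy]^2=(\log p)''(W_0)+O_P(d^{-3/2})=-1/v+O_P(d^{-3/2}).$$
Finally, a function bounded by $|y|^k$ has bracket $O_P(d^{-k/2})$. Expanding $F$ and $\tilde F$ proves the lemma. $\square$

For the polynomials $f$ of degree at most three used below, Fourier inversion also gives
$$E_Kf=[E_yf],\qquad E_yf:=E_0[fe^{iy\bar W}]/E_0e^{iy\bar W}.$$
Put $D_y=(\mathrm{Id}+iyS)^{-1}$. By completing the square, $E_y$ is computed as if $Z-\zeta$ were Gaussian with mean $-D_y\zeta$ and covariance $D_y$, with inner products extended bilinearly. We use that $\|D_y\|\le1$ and
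$$D_y=\mathrm{Id}-iySD_y=\mathrm{Id}-iyS-y^2S^2D_y.$$

**Lemma 2.** *For $\alpha,\alpha'\in\ell^2$ we have $E_K\langle\alpha,Z\rangle=O_P(\|\alpha\|_S)$ and*
$$\operatorname{Cov}_K(\langle\alpha,Z\rangle,\langle\alpha',Z\rangle)=\langle\alpha,\alpha'\rangle-\rho\langle\alpha,b\rangle\langle\alpha',b\rangle+O_P\big(d^{-1/2}\|\alpha\|_S\|\alpha'\|_S\big). \tag{14}$$
*For $f\in\mathcal A$, $\|f\|_2^2=O_P(E_Kf^2)$. Furthermore,*
$$\|\theta-PV\zeta\|=O_P(1),\qquad \|\theta\|_S=O_P(\sqrt d),\qquad \rho\langle\theta,b\rangle=\gamma_n+O_P(d^{-1/2}). \tag{15}$$

**Proof.** The function $E_y\langle\alpha,Z\rangle=iy\langle\alpha,D_yb\rangle$ has slope $\langle\alpha,b\rangle$ and size $\sum|\alpha_jb_j|\le\|\alpha\|_S\|z\|$. The covariance $\langle\alpha,D_y\alpha'\rangle$ has size $\|\alpha\|_S\|\alpha'\|_S$. Lemma 1 gives the first two claims.

With probability tending to one, $1-\rho\|b\|^2$ is bounded away from zero. The quadratic form (14) is then at least $c\|\alpha\|^2$. Together with the bound on the mean, this proves the claim about $\mathcal A$.

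By (13) and the definition of $\gamma_n$, we have $\rho\langle PV\zeta,b\rangle=\gamma_n+O_P(d^{-1/2})$. Also $\|PV\zeta\|_S=O_P(\sqrt d)$. For a unit vector $\alpha=P\alpha$, (14) now yields
$$\operatorname{Cov}_K(\langle\alpha,Z\rangle,\langle PV\zeta,Z\rangle)=\langle\alpha,\zeta\rangle+O_P(1).$$
Comparing with (12), and using the lower bound on the form, gives the first part of (15). The other two parts follow from it. $\square$

The norm of $\theta$ can be as large as $\sqrt J$, so the Cauchy–Schwarz inequality is too crude for the Taylor remainder. We integrate by parts instead, along
$$T=\theta-b\,\langle\theta,b\rangle/\|b\|^2 .$$
Since $|\langle\theta,b\rangle|\le\|\theta\|_S\|z\|=O_P(d)$, the coefficient of $b$ is $O_P(1)$, and $\|T\|_S=O_P(\sqrt d)$.

**Lemma 3.** *We have $E_Kf=O_P(\|f\|_{1,2})$ and $\mathcal Lf=E_K\partial_Tf+O_P(\sqrt d\,\|f\|_{1,4})$.*

**Proof.** Let the kernel be compact. We first show that, for bounded integrable $\Phi$,
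$$E_0[f\Phi(W)]=O_P\big(d^{-1/2}\|\Phi\|_{L^1}\|f\|_{1,2}\big). \tag{16}$$
Restrict attention to the indices with $s_j>1/2$, whose number is asymptotic to $d$. On these put $N_j=\partial_jW=s_j(\zeta_j-Z_j)$ and $\tilde N=N/\|N\|^2$. Then $\langle\nabla W,\tilde N\rangle=1$. If $\Phi_1(w)=\int_{-\infty}^w\Phi$, integration by parts gives
$$E_0[f\Phi(W)]=E_0\big[\Phi_1(W)\big(f\delta(\tilde N)-\langle\nabla f,\tilde N\rangle\big)\big],$$
where
$$\delta(\tilde N)=\|N\|^{-2}\Big\{\sum\big(b_jZ_j-s_j(Z_j^2-1)\big)-2\|N\|^{-2}\sum s_jN_j^2\Big\}.$$
The variable $4\|N\|^2$ stochastically dominates a central chi-squared variable with at least $d/2$ degrees of freedom. So $\tilde N$ is an admissible field for large $d$, and $\|N\|^{-2}$ has $L^4$ norm $O(1/d)$. The expression in braces has $L^4$ norm $O_P(\sqrt d)$. Thus $\tilde N$ and $\delta(\tilde N)$ have $L^2$ norms $O_P(d^{-1/2})$, which proves (16). Taking $\Phi=G$ gives the first claim.

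Let $\bar f=f-E_Kf$. By the first claim, $E_K[\bar f\langle b,Z\rangle]=O_P(\sqrt d\|f\|_{1,4})$. It remains to treat $E_K[\bar f\langle T,Z\rangle]$. Because $T\perp b$, we have $\partial_TW=-\langle ST,Z\rangle$. For a mollification $G_\varepsilon$ of $G$,
$$E_0[\bar f\langle T,Z\rangle G_\varepsilon(W)]=E_0[\partial_Tf\,G_\varepsilon(W)]-E_0[\bar f\langle ST,Z\rangle G_\varepsilon'(W)].$$
Here $\|G'_\varepsilon\|_{L^1}\le2$ and $\|ST\|=O_P(\sqrt d)$. By (16), the last term is $O_P(\|f\|_{1,4})$, uniformly in $\varepsilon$. Since $W$ has a density, we may let $\varepsilon\to0$. Dividing by $E_0G(W)$ proves the second claim.

For the Gaussian kernel the first claim is trivial, and the same integration by parts has no $G'$ term. $\square$

**Lemma 4.** *Assume (A1), (A2) and (A6), and let $\nabla m$ be Lipschitz. For some $c>0$, the conditional mean of $\hat m_J(x)$ is $\mathcal Lm+O_P(e^{-cd})$ and its conditional variance is $O_P(e^{-cd})$. For a compact kernel and any $h\to0$, the ball of radius $h$ around $X$ has $\mu$-measure at most $e^{-\beta d+o_P(d)}$.*

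**Proof.** A direct computation and (5) give
$$\log\frac{d\nu_0}{d\mu}=\frac12\sum_j\Big(\log\frac1{r_j}-s_j+s_j^2\xi_j^2\Big)+\bar W=\beta d+o_P(d)+\bar W.$$
On the ball we have $\bar W\ge-W_0$, which proves the last claim.

For the rest we truncate importance weights, as in Chatterjee and Diaconis (2018). Let $w=d\nu_K/d\mu$. Choose $\varepsilon>0$ with $n\ge e^{(\beta+3\varepsilon)d}$ for large $n$, and put $M=e^{(\beta+2\varepsilon)d}$. We have $E_0e^{u\bar W}\le e^{u^2v/2}$ for $u\ge0$, and $\sup d\nu_K/d\nu_0=O_P(\sqrt d)$. Hence $\nu_K(w>M)=O_P(e^{-cd})$. Splitting according to whether $w\le M$ gives
$$E\Big|\frac1n\sum_iw(X_i)f(X_i)-E_Kf\Big|\le(E_Kf^2)^{1/2}\big\{(M/n)^{1/2}+2\nu_K(w>M)^{1/2}\big\}. \tag{17}$$
The same splitting gives $\max_iw(X_i)/n=O_P(e^{-cd})$.

Let $\mathbf f$ be the vector consisting of $1$ and the coordinates of $PZ$ in an orthonormal basis. Then $\|\mathbf f(x)\|^2=O_P(1+J)$. By Lemma 2, the inverse of $E_K\mathbf f\mathbf f'$ has norm $O_P(1)$. The entries of $\mathbf f\mathbf f'$ and of $(m-m(x))\mathbf f$ have $L^2(\nu_K)$ norms uniformly $O_P(d^{1/4})$, and there are $e^{o(d)}$ of them.

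By (17), the empirical normal equations therefore differ from the population ones by $O_P(e^{-cd})$, after reducing $c$. This proves the claim about the mean. If $\hat{\mathbf G}=n^{-1}\sum_iw(X_i)\mathbf f(X_i)\mathbf f(X_i)'$, the variance is at most
$$\sigma^2\,\frac{\max_iw(X_i)}{n}\;\mathbf f(x)'\hat{\mathbf G}^{-1}\mathbf f(x),$$
which is also exponentially small. $\square$

**Proof of Theorem 1.** By Lemma 4 it suffices to expand $\mathcal Lm-m(x)$. With $g=\nabla m(x)$ and $H=H(x)$, write
$$m(x+U)-m(x)=\langle g,U\rangle+q+f_3,\qquad q=\tfrac12\langle HU,U\rangle.$$

*Step 1: the linear term.* Let $\alpha=\sqrt tS^{1/2}g$, so that $\langle g,U\rangle=\langle\alpha,Z-\zeta\rangle$. Averaging over $x$, define $\eta_n^2=E\|Q\alpha\|^2$ if $J\ge1$, and $\eta_n^2=E\|R^{1/2}\alpha\|^2$ if $J=0$.

Condition (A5) implies $\eta_n=o(td)$. For $J\ge1$ this follows from $\|Q\alpha\|\le\sqrt t\|g-\Pi_Jg\|$. For $J=0$ it follows by dominated convergence from $s_jr_j\le C(j/d)^{a-2}\min(1,j^2/d^2)$.

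The functional $\mathcal L$ annihilates $\langle P\alpha,Z-\zeta\rangle$. Applying Lemma 2 to $Q\alpha$, which is orthogonal to $\theta$, we obtain for $J\ge1$
$$\mathcal L\langle g,U\rangle=-\langle Q\alpha,V\zeta\rangle+O_P(\eta_n). \tag{18}$$
For $J=0$ we have $\mathcal L=E_K$ and $Q=V=\mathrm{Id}$. Then (18) follows from Lemma 1 and the bound $\sum|\alpha_jb_j|\le\|R^{1/2}\alpha\|\|S\xi\|=O_P(\eta_n\sqrt d)$.

We now use the randomness of $x$. Write $\langle Q\alpha,V\zeta\rangle=\sum_jN_j\xi_j$, where $N=R^{1/2}VQ\alpha$ is regarded as a function of $\xi$. Its derivative is
$$DN=\sqrt t\,R^{1/2}VQS^{1/2}H\operatorname{diag}(\sqrt{\lambda_j}).$$
Since $\lambda_jr_j=ts_j$, cyclicity of the trace gives
$$\operatorname{tr}DN=t\operatorname{tr}(S^{1/2}VQS^{1/2}H),\qquad \big|\operatorname{tr}\big((DN)^2\big)\big|\le t^2\|S^{1/2}VQS^{1/2}H\|_{HS}^2\le Ct^2d.$$
Also $E\|N\|^2\le C\eta_n^2$. Applying (11), and transposing inside the trace, we get
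$$\mathcal L\langle g,U\rangle=-t\operatorname{tr}(HS^{1/2}QVS^{1/2})+O_P(\eta_n+t\sqrt d). \tag{19}$$

*Step 2: the quadratic term.* We have
$$E_yq=\tfrac t2\big\{\operatorname{tr}(HSD_y)+\langle HD_yz,D_yz\rangle\big\},\qquad \operatorname{Cov}_y(q,\langle\theta,Z\rangle)=-t\langle HD_yz,D_yS^{1/2}\theta\rangle. \tag{20}$$
Both functions have size $O_P(td)$. The first has slope $-\frac t2\{\operatorname{tr}(HS^2)+2\langle Hz,Sz\rangle\}$. The function $E_y\langle\theta,Z\rangle$ has slope $\langle\theta,b\rangle$ and size $O_P(d)$. Moreover,
$$\mathcal Lq=[E_yq]+[\operatorname{Cov}_y(q,\langle\theta,Z\rangle)]+[E_yq\,E_y\langle\theta,Z\rangle]-[E_yq][E_y\langle\theta,Z\rangle].$$
Lemma 1 and (15) therefore give
$$\frac{\mathcal Lq}t=\tfrac12\operatorname{tr}(HS)+\tfrac12\langle Hz,z\rangle-\langle Hz,S^{1/2}PV\zeta\rangle+\gamma_n\big\{\tfrac12\operatorname{tr}(HS^2)+\langle Hz,Sz\rangle\big\}+O_P(\sqrt d). \tag{21}$$

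Let $A_1,A_2$ be deterministic, with operator norms $O(1)$ and Hilbert–Schmidt norms $O(\sqrt d)$. We claim that
$$\langle H(X)A_1\xi,A_2\xi\rangle=\operatorname{tr}(A_2^*H(X)A_1)+o_P(d). \tag{22}$$
Let $X^{(k)}$ be the $k$th partial sum of (3). Replacing $H(X)$ by $H(X^{(k)})$ changes each side by at most $\|H(X)-H(X^{(k)})\|O_P(d)$. By (A4), this norm tends to zero almost surely as $k\to\infty$. For fixed $k$, replacing $\xi_1,\dots,\xi_k$ by independent copies in $A_1\xi$ and $A_2\xi$ costs $O_P(\sqrt d)$. Given $X^{(k)}$, the resulting quadratic form has the required mean and has variance $O(d)$. This proves (22).

Apply (22) to the three forms in (21), add (19), and use $P=\mathrm{Id}-Q$ and $R=\mathrm{Id}-S$. The result is
$$\mathcal L(\langle g,U\rangle+q)=\tfrac t2\big\{(1+\gamma_n)\operatorname{tr}(HS^2)-2\operatorname{tr}(HS^{1/2}QVS^{3/2})\big\}+o_P(td). \tag{23}$$

*Step 3: the remainder.* Let $\tilde g=\nabla m(x+U)-g-HU$ and $\omega=\sup_{0\le u\le1}\|H(x+uU)-H\|$. Then
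$$\nabla_Zf_3=\sqrt tS^{1/2}\tilde g,\qquad |\partial_Tf_3|\le\sqrt t\,\|\tilde g\|\|T\|_S,\qquad \|\nabla_Z\partial_Tf_3\|\le t\omega\|T\|_S.$$
Apply the second part of Lemma 3 to $f_3-E_0f_3$, and the first part to $\partial_Tf_3$. With the Poincaré inequality, this gives
$$\mathcal Lf_3=E_0f_3+O_P\big(\sqrt{td}\,\|\tilde g\|_4+t\sqrt d\,\|\omega\|_2\big). \tag{24}$$

Under the joint law of $(\xi,Z)$, the curve $U$ has independent centred Gaussian scores with variances $\lambda_jr_j(1+r_j)$. Each variance tends to zero and is at most $2\lambda_j$. The series (3) converges in mean in $\mathbb B$, so the contraction principle gives $E\|U\|_{\mathbb B}\to0$ (Ledoux and Talagrand 1991, Chapters 2–4). Thus the bounded variable $\omega$ tends to zero in probability. We also have $|f_3|\le\omega\|U\|^2$, $\|\tilde g\|\le\omega\|U\|$ and $E\|U\|^8=O((td)^4)$. Hence (24) is $o_P(td)$.

*Step 4: the basis.* Let $P^e$ be the projection onto $\operatorname{span}(e_1,\dots,e_J)$. Since $P$ has rank $J$, we have $\sum_{k>J}\|Pe_k\|^2=\sum_{k\le J}\|Qe_k\|^2$. The $s_k$ are nonincreasing, so
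$$\|(P-P^e)S^{1/2}\|_{HS}^2\le2\sum_{k\le J}s_k\|Qe_k\|^2\le2\sum_{k\le J}\min\big(s_k,\|e_k-\Pi_Je_k\|^2\big).$$
Fix $M$. The terms with $k\le Md$ sum to $o(d)$, by (A3) at the cut-off $\min(J,\lfloor Md\rfloor)$. The others sum to $O(M^{1-a}d)$. The left side is therefore $o(d)$.

By the Cauchy–Schwarz inequality for traces, replacing $P$ by $P^e$ changes the traces in (23) and in $\gamma_n$ by $o(d)$. Hence $\gamma_n\to\gamma$, and (23) becomes (7). $\square$

For linear $m$ and $J=0$, the vector $\alpha$ is deterministic and $\langle\alpha,b\rangle=O_P(\eta_n)$. Lemma 1 then gives
$$\mathcal Lm-m(x)=-\langle\alpha,\zeta\rangle+O_P(\eta_nd^{-1/2}),\qquad \langle\alpha,\zeta\rangle\sim N(0,\eta_n^2).$$
In the example following Corollary 1, $\eta_n^2\ge ctd^{-\varepsilon}$, which is of larger order than $(td)^2$.

**Proof of the corollaries.** Part (i) of Corollary 1 follows from (7), since $\sum_{j>J}s_j^2=o(d)$ when $\kappa=\infty$. For (ii), summation by parts allows us to replace $H_{jj}$ by its Cesàro limit against the monotone sequences $s_j^2$ and $s_j^3$, at a cost $o(d)$.

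For (iii), the Gaussian kernel gives $\psi'=2s^2$. For a compact kernel, let $D$ be the denominator in (6). Then $\gamma'=sr(1+\gamma s)/D$, and
$$\psi'(\kappa)=2s(\kappa)\big(1+\gamma s(\kappa)\big)\Big(1-\frac{r(\kappa)}D\int_\kappa^\infty s^2\Big).$$
This is positive because $r$ is increasing. In both cases $\psi(0)=-\int_0^\infty s^2$ and $\psi(\infty)=(1+\gamma(\infty))\int_0^\infty s^2$. The values of $\Psi$ follow from (5).

For Corollary 2, Theorem 1 with noiseless responses gives $\Xi_J/(td)\to\psi(\kappa)$ and $\Xi_0/(td)\to\psi(0)$ in probability. These limits are distinct. The leading errors in (8) cancel, by part (i) or part (ii) of Corollary 1. $\square$

**Proof of Theorem 2.** The linear term belongs to $\mathcal A$ and vanishes at $x$, so it contributes nothing. Only the first $k_0$ coordinates enter (20), and on them $s_j\to1$ and $z_j=O_P(\sqrt t)$.

The function $E_yq$ therefore has size $O_P(t)$. Up to $o_P(t)$, its value at zero is $\frac t2\operatorname{tr}H$ and its slope is $-\frac t2\operatorname{tr}H$. The second function in (20) is $O_P(t\sqrt{td})=o_P(t)$, uniformly in $y$. Lemma 1 and (15) give $\mathcal Lq=\frac t2(1+\gamma)\operatorname{tr}H+o_P(t)$.

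In (24) we now have $E_0|f_3|=O_P(t^{3/2})$, $\|\tilde g\|_4=O_P(t)$ and $\|\omega\|_2=O_P(\sqrt t)$. Thus $\mathcal Lf_3=o_P(t)$, and Lemma 4 completes the proof. $\square$

**Proof of Theorem 3.** Here $t\asymp d^{-2}$, and (A5) holds automatically. We first prove (ii) for Brownian motion, and then add the drift.

*Step 1: Brownian motion.* Since $t\sqrt d\asymp h^3$, we must show that every error in the proof of Theorem 1 is $O_P(t\sqrt d)$.

Extend $g=F'(X(\cdot))$ to a function of period 4 that is odd about 0 and even about 1. Over one period, $E\|g(\cdot+u)-g\|^2\le Cu$ for $0<u<1$. Averaging Parseval's identity over $0<u<1/k$ gives $\sum_{j>k}E\langle g,e_j\rangle^2\le C/k$. Hence $\eta_n^2=O(t/d)=O(t^2d)$. For $J=0$ this uses $r_j\le\min(1,j^2/d^2)$.

In (22), the matrices $A_1,A_2$ are now diagonal, with entries $O(\sqrt{s_jr_j})$. Apply (11) to $N=A_2H(X)A_1\xi$. We have $E\|N\|^2=O(d)$ and
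$$DN=A_2HA_1+A_2\mathcal M\operatorname{diag}(\sqrt{\lambda_j}),$$
where $\mathcal M$ is multiplication by $F'''(X)A_1\xi$. Because the $e_j$ are uniformly bounded, $\|\mathcal Me_j\|\le C\|A_1\xi\|$. The trace of the second term is thus at most $C\sqrt t\,d\|A_1\xi\|=O_P(\sqrt d)$ in absolute value. Moving $A_2$ to the right inside the trace also gives
$$E\big|\operatorname{tr}\big((DN)^2\big)\big|\le C\big(d+td\,E\|A_1\xi\|^2\big)=O(d).$$
So the error in (22) is $O_P(\sqrt d)$.

Next, $|f_3|\le C\int|U|^3$ and $\|\tilde g\|\le C(\int U^4)^{1/2}$. Under the joint law, each $U(u)$ is centred Gaussian with variance at most $2h^2$. Hence (24) is $O_P(h^3)$.

Finally, $P=P^e$ and $s_j=s((j-\frac12)/d)$. All the sums of powers of $s_j$ therefore differ from $d$ times their integrals by $O(1)$. Since $e_j(u)^2=1-\cos((2j-1)\pi u)$, Bessel's inequality gives
$$\sum_j\Big(H_{jj}-\int_0^1F''(x(u))\,du\Big)^2\le C.$$
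This identifies $\Delta_Lm$, and replacing $H_{jj}$ by $\Delta_Lm$ costs $O(t\sqrt d)$. We have proved (10). The two consequences follow because $\Psi$ is Lipschitz and because (10) applies to $\Xi_0$ and $\Xi_J$, with $F(u)=u^2$.

*Step 2: adding the drift.* By Girsanov's theorem and Itô's formula, the law of (9) has a density $\varrho$ with respect to Wiener measure $\mu$, given by
$$\log\varrho(x)=\Theta(x(1))-\Theta(0)-\tfrac12\int_0^1(\Theta''+\Theta'^2)(x(u))\,du.$$
By absolute continuity, it suffices to work with a Brownian test curve and a training sample from (9). The local law becomes $(1+\Gamma)\nu_K$, where
$$\Gamma=\varrho(x+U)/E_K\varrho-1,\qquad E_K\Gamma=0.$$

The vector $\mathbf k=(\sqrt{ts_j}\,e_j(1))_j$ is the gradient of $U(1)$, and it has norm $O(d^{-1/2})$. Hence $\log\varrho(x+U)$ is $O(d^{-1/2})$-Lipschitz in $Z$. The variables $\langle\mathbf k,PV\zeta\rangle$ and $\langle\mathbf k,b\rangle$ are centred Gaussian with variances $O(1/d)$, so (15) gives $\langle\mathbf k,T\rangle=O_P(d^{-1/2})$. It follows that $\partial_T\log\varrho$ and its gradient are $O_P(d^{-1/2})$, uniformly in $Z$. Gaussian concentration and Lemma 3 now give, for each finite $p$,
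$$\|\Gamma\|_{1,p}+\|\partial_T\Gamma\|_{1,p}=O_P(d^{-1/2}).$$
Apply Lemma 3 to $\Gamma f$, and use $E_K\Gamma=0$. For any constant $c_0$ we obtain
$$\mathcal L(\Gamma f)=O_P\big(\|f\|_{1,8}+d^{-1/2}\|\partial_Tf-c_0\|_{1,4}\big). \tag{25}$$

For $f\in\mathcal A$, Lemma 3 gives $E_K[\Gamma f^2]=O_P(d^{-1/2}\|f\|_2^2)$. So the lower bound in Lemma 2 persists under the new local law. Write $\mathcal Lf=E_K[\ell f]$, and write its new counterpart as $\mathcal L'f=E_K[\ell'(1+\Gamma)f]$, where $\ell,\ell'\in\mathcal A$. Then
$$\mathcal L'f-\mathcal Lf=\mathcal L(\Gamma f)+E_K[(\ell'-\ell)(1+\Gamma)f]. \tag{26}$$
For $f\in\mathcal A$, the left side vanishes and $\partial_Tf$ is constant. Taking $f=\ell'-\ell$ and using (25) shows that $\|\ell'-\ell\|_2=O_P(1)$.

For $J\ge1$, take $f=m(x+U)-\langle P\alpha,Z\rangle$, centred under $\nu_0$. Its gradient is $Q\alpha+\sqrt tS^{1/2}(\nabla m(x+U)-g)$. Hence
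$$\|f\|_{1,8}=O_P(\eta_n+t\sqrt d),\qquad \|\partial_Tf-\langle Q\alpha,T\rangle\|_{1,4}=O_P(td).$$
Equations (25) and (26), with Lemma 3, give
$$\mathcal L'm-\mathcal Lm=O_P(\eta_n+t\sqrt d).$$
For $J=0$ this difference is $E_K[\Gamma(m-E_0m)]=O_P(\sqrt{t/d})=O_P(t\sqrt d)$.

It remains to check Lemma 4. The importance weights are now $w/E_K\varrho$, with $\log E_K\varrho=O_P(1)$. The tail and moment bounds used there pass to $(1+\Gamma)\nu_K$ by the Cauchy–Schwarz inequality, and we have just verified the lower bound on the Gram matrix. The lemma therefore holds with $\mathcal L'$ in place of $\mathcal L$. Both parts of the theorem now follow from the Brownian case. $\square$
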